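# The Dimension of Feature Spaces for Sparse Polynomials and Rational Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many real features are needed to turn the regions above sparse polynomials into half-spaces. For $t$-sparse polynomials of degree less than $n$, a constant number suffices if $t=1$, and the answer is $\Theta(n^{t/(t+1)})$ if $t\ge2$. For $t$-sparse rational functions with $t\geq 2$ it is $\Theta(n^{1-1/(2t)})$. The lower bounds hold for arbitrary features, even if each region may use any finite number of half-spaces.

## 1 Introduction

Karpinski and Werther ([KW 91]) proved that the concepts $\{(x,y)\mid y>f(x)\}$, where $f$ is a real polynomial with at most $t$ terms, have VC dimension at most $4t-1$. They chose this class partly because it lies outside the theory of finite-dimensional vector spaces of functions. For the polynomials themselves this is evident. For the *concepts* it is not. Monomials also span a space of infinite dimension, yet in the positive quadrant the inequality $y>cx^e$, $c>0$, is linear in $\log x$ and $\log y$.

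This paper asks whether some other choice of features does the same for $t$ terms, and how many features are needed if the degree is less than $n$. The bounds available from [KW 91] are $\min\{n,3t\}$ from below and $n+1$ from above. We know of no earlier study of the question.

For $2\le t\le n$, we show that the least number of features lies between $n^{t/(t+1)}$ and $Cn^{t/(t+1)}$, where $C$ is an absolute constant. For rational functions with $t$-sparse numerator and denominator, the exponent is $1-1/(2t)$ (Theorem 14). In particular, binomials have VC dimension at most $7$ but require $\Theta(n^{2/3})$ features, and no finite set of features serves all binomials.

There are two reasons for interest in these bounds. The first is algorithmic. Efficient learning of sparse polynomials was left open in [KW 91], and the standard approach is to fix a list of features and solve a linear program. Our result shows that the list must be exponentially long in the bit length of the exponents. This remains true if the linear classifier is replaced by a linear decision tree or a ReLU network of any size.

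The second reason is the method. The usual lower bound techniques give only bounds independent of $n$ for this class. We show instead that arbitrary features, not even assumed measurable, can be replaced by at most as many polynomials, some nonzero linear combination of which vanishes on each graph. A short algebraic argument then gives the exact exponent.

## 2 Previous Work

This section recalls what is known about embeddings into half-spaces and states the results used in the proofs.

### 2.1 Embeddings into Half-Spaces

For a real function $v$, let $\mathrm{pos}(v)$ be the set on which $v>0$. If $V$ is a vector space of dimension $d$, the sets $\mathrm{pos}(v)$, $v\in V$, have VC dimension $d$ (cf. [WD 81]). The *dimension complexity* of a concept class is the least dimension of a space $V$ such that every concept is of this form. For finite classes, this is essentially the sign-rank.

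Small VC dimension does not imply small dimension complexity. This was shown by counting in [BES 02], and by counting and Forster's spectral method ([Fo 02]) in [AMY 16]. Neither paper treats sparse polynomials.

The relation $y>f(x)$ for $t$-sparse $f$ is a restriction of one definable in the real exponential field. It therefore has monochromatic rectangles of density depending only on $t$ ([CS 18]). By [HHPTZ 22], the VC dimension, Forster's method and the rectangle method then all give bounds independent of the degree.

We also allow Boolean combinations of half-spaces. In general this is a much stronger model: Bun and Juvekar ([BJ 26]) show that intersections of two half-spaces in $\mathbf R^d$ have dimension complexity $2^{\Omega(d)}$.

### 2.2 Universal Sets

Our upper bounds use the following result of Alon, Bukh and Sudakov.

**Theorem 1** [ABS 09] There is an absolute constant $C_0$ with the following property. For all $k\ge2$ and $n\ge1$ there is a set $S(k,n)$ of at most $C_0n^{1-1/k}$ non-negative integers such that every $E\subseteq\{0,\dots,n-1\}$ with $|E|\le k$ satisfies $\gamma+E\subseteq S(k,n)$ for some integer $\gamma\ge0$.

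Their Theorem 1.3(a) gives such a set in $\mathbf Z/n\mathbf Z$, and we take all its representatives in $\{0,\dots,2n-1\}$. For $k>n$, the set $\{0,\dots,n-1\}$ is small enough.

### 2.3 Maps Taking Lines into Hyperplanes

The work closest to our lower bound is that of Timorin ([Ti 12], Theorem 2.3). He considers a sufficiently smooth, non-degenerate map of the plane that sends each line into a hyperplane, and proves that the hyperplane depends rationally on the line. Lemmas 7 and 8 adapt his argument.

We have neither smoothness nor non-degeneracy to begin with. We obtain the necessary regularity from two known ideas: generic continuity of set-valued maps ([Fort 51]), and smoothing a functional equation by integration (cf. [Ja 05]). The second step uses standard facts on the $L^2$ Sobolev spaces $H^s$.

For open $O\subseteq\mathbf R^2$ and $s\ge0$, let $\mathcal H^s(O)$ consist of the continuous functions $u$ on $O$ such that $\chi u\in H^s(\mathbf R^2)$ for every $\chi\in C_c^\infty(O)$. Thus $\mathcal H^0(O)$ contains all continuous functions.

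**Theorem 2** Let $s\ge0$.

1. [KP 88] $\mathcal H^s(O)$ is closed under products.
2. [Sobolev's embedding] If $s>k+1$, then $\mathcal H^s(O)\subseteq C^k(O)$.
3. [Na 86, Section II.5] If $u\in\mathcal H^s(\mathbf R^2)$ has compact support, then its Radon transform $Ru(a,b)=\int u(x,a+bx)\,dx$ belongs to $\mathcal H^{s+1/2}(\mathbf R^2)$.

The transform in part 3 differs from the usual one by a smooth change of coordinates and a smooth factor.

## 3 Feature Spaces for Sparse Polynomials

We first treat two special cases, which show how features can be saved. We then prove the lower bounds and the matching upper bounds.

### 3.1 Notation

Let $\mathcal P_t\subset\mathbf R[x]$ be the set of polynomials with at most $t$ terms. For $t\le n$, let $\mathcal P_{t,n}$ consist of those of degree less than $n$. Let $\mathcal R_{t,n}$ be the set of quotients $g/h$ with $g,h\in\mathcal P_{t,n}$ and $h\ne0$.

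The instance space is any fixed non-empty open set $D\subseteq\mathbf R^2$, for example the whole plane or a small disc. The *concept* of $g/h$ is
$$\{(x,y)\in D\mid h(x)\ne0,\ y>g(x)/h(x)\},$$
with $h=1$ for polynomials.

For a class $\mathcal F$, let $\mathrm{dc}(\mathcal F)$ be the least dimension of a vector space $V$ of real functions on $D$ such that every concept is $\mathrm{pos}(v)$ for some $v\in V$. Let $\mathrm{dc}^*(\mathcal F)$ be the least dimension for which every concept is a finite Boolean combination of such sets. The number of sets may depend on the concept, and the functions in $V$ are arbitrary. Clearly $\mathrm{dc}^*\le\mathrm{dc}$.

A *line* is a non-vertical line $y=a+bx$, identified with $(a,b)\in\mathbf R^2$. The lines through a point form its *pencil*. Incidence can also be written as $a=y+x(-b)$, so points and lines may exchange roles. An open interval, disc or ball is *basic* if its centre and radius are rational. A set is *meager* if it is a countable union of nowhere dense sets.

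### 3.2 Monomials and Shifted Monomials

**Lemma 3** $\mathrm{dc}(\mathcal P_1)\le16$.

PROOF: Partition the plane into the four open quadrants, the $y$-axis, and the two open halves of the $x$-axis. Use separate features on each part, extended by zero elsewhere.

On a quadrant, the condition $y>cx^e$ is either constant or equivalent to $\pm(\log|y|-e\log|x|-\log|c|)>0$, so three features suffice. On the $y$-axis, use $1$ and $y$. On each half of the $x$-axis the condition is constant. □

Logarithms are not the only way to save features. Consider $a+bx^e$ with $e<m^2$ and $x>0$. Write $e=mi-j$ with $0\le i\le m$ and $0\le j<m$. Then $y-a-bx^e$ has the sign of $x^jy-ax^j-bx^{mi}$, so $3m+1$ features suffice. We will see that, for $t\ge2$, multiplication by a power of $x$ already achieves the best possible saving for $\mathcal P_{t,n}$, up to a constant factor.

### 3.3 Bounds on the Dimension

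#### 3.3.1 Lower Bounds

Varying two coefficients of a sparse polynomial gives, in suitable coordinates, the family of all lines. We therefore begin with lines.

Let $X\subseteq\mathbf R^2$. A map $\phi:X\to\mathbf R^d$ *separates lines* if for every line $\ell$ there is a finite set $K_\ell\subset\mathbf R^d\setminus\{0\}$ with the following property: whenever $p,q\in X$ lie strictly on opposite sides of $\ell$, some $\eta\in K_\ell$ satisfies $\operatorname{sgn}(\eta\cdot\phi(p))\ne\operatorname{sgn}(\eta\cdot\phi(q))$.

A *field* $\Phi$ on a set of points, or of lines, assigns to each element $p$ a subspace $\Phi_p\subseteq\mathbf R^d$. It is *lower semicontinuous* if, whenever $p_k\to p$ in its domain, every vector of $\Phi_p$ is a limit of vectors of $\Phi_{p_k}$. It suffices to check this for a spanning set of $\Phi_p$. A field is *continuous* if its dimension is constant and the orthogonal projection onto $\Phi_p$ depends continuously on $p$. A *frame* is a list of vector-valued functions whose values at each $p$ form a basis of $\Phi_p$.

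**Remark 4** We use two elementary facts, also with points and lines exchanged.

1. For a lower semicontinuous field, the sets $\{p\mid\dim\Phi_p\ge k\}$ are relatively open. Near an element where the dimension is maximal, $\Phi$ and $\Phi^\perp$ are continuous. Indeed, vectors close to a basis of $\Phi_p$ remain independent.

2. Let $A$ be a set of points, let $O$ be open, and let $\Phi$ be lower semicontinuous on $A\cap O$. Then
$$(\Sigma\Phi)_\ell=\sum_{p\in\ell\cap A\cap O}\Phi_p$$
is lower semicontinuous on the set of lines in which $A$ is dense. Indeed, if $\ell_k\to\ell$ in that set, each $p\in\ell\cap A\cap O$ is a limit of points of $\ell_k\cap A\cap O$.

An *orthogonal pair* consists of a continuous field $\Phi$ on an open set $O$ of points and a continuous field $\Psi\ne0$ on an open set $L$ of lines. We require that some line of $L$ meets $O$, and that $\Phi_p\perp\Psi_\ell$ whenever $p\in\ell$.

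**Lemma 5** Let $X$ be non-meager, and let $\phi:X\to\mathbf R^d$ separate lines. Then there is an orthogonal pair for which $\{p\in X\cap O\mid\phi(p)\in\Phi_p\}$ is non-meager in every non-empty open subset of $O$.

PROOF: Throughout, $U$ denotes a basic ball in $\mathbf R^d$. Delete from $X$ every meager set of the form $O\cap\phi^{-1}(U)$, where $O$ is a basic disc. Only a meager set is lost, and every set of this form is now empty or non-meager. Let $F_U$ be the closure of $\phi^{-1}(U)$ in the plane. Then $\phi^{-1}(U)$ is non-meager in every non-empty open subset of $F_U$.

*Generic points and lines.* Let $G$ be the complement of the union of the boundaries $\partial F_U$, each of which is closed and nowhere dense. Let $G^*$ be the set of lines in which $G$ is dense. We claim that $G^*$ has meager complement and is dense in the pencil of *every* point.

For a basic interval $J$, the lines meeting $(J\times\mathbf R)\setminus\partial F_U$ form an open set. This set is dense in every pencil, because an interval of lines in a pencil sweeps out a subset of $J\times\mathbf R$ with interior points. By Baire's theorem, the intersection of these sets over all $J$ and $U$ has meager complement and is dense in every pencil. A line in this intersection meets each $\partial F_U$ in a nowhere dense subset of the line, and so belongs to $G^*$. This proves the claim.

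*Limit values.* For $p\in G$, let $Z_p$ be the set of limits of sequences $\phi(p_k)$ with $p_k\in X$ and $p_k\to p$. Constant sequences are allowed. The definition of $G$ and the compactness of $\overline U$ give, for $p\in G$,
$$Z_p\cap U\ne\emptyset\ \Longrightarrow\ p\in\operatorname{int}F_U\ \Longrightarrow\ Z_p\cap\overline U\ne\emptyset. \tag{1}$$

If $p\in G\cap\ell$, then each $z\in Z_p$ is orthogonal to some $\eta\in K_\ell$. Otherwise all these linear forms have constant sign on a basic ball $U\ni z$. By (1), $\phi^{-1}(U)$ is dense near $p$. It thus has points strictly on both sides of $\ell$, a contradiction.

*A single hyperplane.* Put $Z(\ell)=\{(p,z)\mid p\in G\cap\ell,\ z\in Z_p\}$. Since $X$ is non-meager, some $F_U$ has interior points. By (1), $Z(\ell)$ is therefore non-empty for a non-meager set of lines $\ell\in G^*$.

For each such line, $Z(\ell)$ is covered by the finitely many closed sets $\{\eta\cdot z=0\}$, $\eta\in K_\ell$. One of them has relative interior. Hence there are a basic disc $O$ and a basic ball $U$ such that
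$$\bigcup_{p\in G\cap\ell\cap O}(Z_p\cap U)\quad\text{is non-empty and does not span }\mathbf R^d. \tag{2}$$
There are countably many choices of $(O,U)$. One of them must satisfy (2) for a set $L_0\subseteq G^*$ that is a dense subset of a non-empty open set $L$ of lines. Fix this choice.

By (1), replacing $O$ by $O\cap\operatorname{int}F_U$ does not affect (2). We also discard from $L$ the lines that miss $O$. Define
$$\Phi_p=\operatorname{span}(Z_p\cap U),\qquad p\in G\cap O.$$
Applying (1) to small basic balls around the elements of $Z_p\cap U$ shows that $\Phi$ is lower semicontinuous.

*Passing to open sets.* We now apply Remark 4 three times. Whenever $O$ or $L$ is shrunk, the fields already defined are restricted.

First, $\Sigma\Phi$ is lower semicontinuous on $G^*\cap L$. It is a proper subspace on the dense subset $L_0$, hence on all of $G^*\cap L$. Shrink $L$ so that $\Psi=(\Sigma\Phi)^\perp$ is continuous on $G^*\cap L$. Then $\Psi\ne0$.

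Second, keep only those points of $O$ that lie on a line of $L$. Since $G^*$ is dense in every pencil, $\Sigma\Psi$ is lower semicontinuous on all of $O$. Shrink $O$ so that $\Phi'=(\Sigma\Psi)^\perp$ is continuous. We have $\Phi_p\subseteq\Phi'_p$ for $p\in G\cap O$.

Third, keep only those lines of $L$ that meet $O$. The field $\Sigma\Phi'$ is lower semicontinuous on all of $L$. It is orthogonal to $\Psi\ne0$ on the dense subset $G^*\cap L$, so it is proper everywhere. Shrink $L$ so that $\Psi'=(\Sigma\Phi')^\perp$ is continuous.

Then $(\Phi',\Psi')$ is an orthogonal pair. Every $p\in G\cap O\cap\phi^{-1}(U)$ satisfies $\phi(p)\in Z_p\cap U\subseteq\Phi'_p$. Since $O\subseteq F_U$, these points form a non-meager set in every non-empty open subset of $O$. □

An orthogonal pair $(\Phi',\Psi')$ *refines* $(\Phi,\Psi)$ if its domains are subsets of $O$ and $L$, and $\Phi'\supseteq\Phi$ and $\Psi'\supseteq\Psi$ on them. Refinement preserves the conclusion of Lemma 5.

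**Lemma 6** Every orthogonal pair has a refinement in which $\Phi$ has a frame of class $C^d$.

PROOF: Choose a refinement with $\dim\Phi+\dim\Psi$ maximal. It stays maximal when its domains are shrunk, as long as some line of $L$ meets $O$. After shrinking $O$, the field $\Phi$ has a frame in $\mathcal H^0$.

Suppose that $\Phi$ has a frame $(\sigma_\alpha)$ in $\mathcal H^s$. Shrink $L$ so that all its lines meet $O$ and $\Sigma\Phi$ is continuous. The pair $(\Phi,(\Sigma\Phi)^\perp)$ is a refinement, so maximality gives $\Psi=(\Sigma\Phi)^\perp$.

For $\chi\in C_c^\infty(O)$, the vector $R(\chi\sigma_\alpha)(\ell)$ belongs to $(\Sigma\Phi)_\ell$. These vectors span $(\Sigma\Phi)_\ell$: if $\eta$ is orthogonal to all of them, then each continuous function $\eta\cdot\sigma_\alpha$ vanishes on $\ell\cap O$. Choose some that form a basis at one line. They form a frame of $\Sigma\Phi$ near that line, and by Theorem 2 this frame is in $\mathcal H^{s+1/2}$.

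By Cramer's rule, $\Psi$ locally has a frame whose entries are polynomials in the entries of this frame. Hence, after shrinking $L$, the field $\Psi$ has a frame in $\mathcal H^{s+1/2}$.

The same argument with points and lines exchanged gives $\Phi$ a frame in $\mathcal H^{s+1}$ on a smaller set. Repeat until $s>d+1$, and apply Sobolev's embedding. □

The next lemma is a form of [Ti 12], Proposition 2.2.

**Lemma 7** Let $u(w,z)$ be continuous on an open rectangle. Suppose that fixing either variable gives a quotient of polynomials of degree at most $m$ in the other. Then $u$ agrees with a rational function on a dense open subset.

PROOF: For each $w$, the functions $z^i$ and $z^iu(w,z)$, $0\le i\le m$, are linearly dependent. Let their rank attain its maximum $k$ at $w_0$. Extend $1,z,\dots,z^m$ to a basis of their span at $w_0$, using functions from the list. Choose points $z_1,\dots,z_k$ such that the evaluation determinant $\Delta(w)$ of these $k$ functions is nonzero at $w_0$, and hence near $w_0$.

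Adjoin an unused function $z^iu$ and a variable point $z$. The resulting determinant of order $k+1$ vanishes identically. Expanding it along the new point gives $A+Bu=0$. Here $A,B\in\mathbf R(w)[z]$, because each $u(w,z_j)$ is rational in $w$. The coefficient of $z^i$ in $B$ is $\pm\Delta(w)$, so $B\ne0$, and $u=-A/B$ on a dense open set. □

**Lemma 8** Let $X$ be non-meager, and let $\phi:X\to\mathbf R^d$ separate lines. Then there are a nonzero $\psi\in\mathbf R[a,b]^d$ and a non-meager $X'\subseteq X$ such that
$$\psi(y-bx,b)\cdot\phi(x,y)=0\qquad\text{for all }(x,y)\in X',\ b\in\mathbf R. \tag{3}$$

PROOF: Take the pair given by Lemmas 5 and 6, with a $C^d$ frame $(\sigma_\alpha)$ of $\Phi$. Choose an open interval $J$, and shrink $L$, so that $p=(x,a+bx)$ lies in $O$ for all $x\in J$ and $\ell=(a,b)\in L$. On $J\times L$ define, for $0\le j\le d$,
$$T_j=\operatorname{span}\{(\partial_x+b\,\partial_y)^i\sigma_\alpha(p)\mid 0\le i\le j,\ \text{all }\alpha\}.$$
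The spanning vectors are derivatives along $\ell$, so they are orthogonal to $\Psi_\ell\ne0$. Thus $T_0\subseteq\dots\subseteq T_d$ are proper subspaces. Shrink $J\times L$ until all their dimensions are constant. Then $T_j=T_{j+1}$ for some $j<d$.

After shrinking again, a fixed selection of the spanning vectors forms a basis of $T_j$ throughout $J\times L$. Let $M$ be the matrix with these columns. Along a line we have $dM/dx=MA$ for a continuous matrix $A$. By uniqueness for linear differential equations, a vector orthogonal to the columns of $M$ at one $x\in J$ is orthogonal to them at every $x\in J$. Therefore the orthogonal projection onto $T_j^\perp$,
$$\Pi=I-M(M^{\mathsf T}M)^{-1}M^{\mathsf T},$$
depends only on $\ell$. It is continuous and nonzero.

If $p$ is fixed, the entries of $M$ are polynomials in $b$ of degree less than $d$. The entries of $\Pi$ are then rational in $b$, with degrees bounded in terms of $d$.

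Choose $x_0\ne x_1$ in $J$, and use $w=a+bx_0$ and $z=a+bx_1$ as coordinates on $L$. Fixing either coordinate fixes a point $p$ of the line and makes $b$ an affine function of the other coordinate. By Lemma 7, $\Pi$ is rational on a non-empty open $L'\subseteq L$. Let $\psi$ be a nonzero column of this rational matrix, multiplied by a common denominator. Then $\psi(\ell)$ is orthogonal to $T_0=\Phi_p$ on $J\times L'$.

The points $p$ arising from $J\times L'$ form a non-empty open subset of $O$. Let $X'$ consist of those that belong to $X$ and satisfy $\phi(p)\in\Phi_p$. This set is non-meager by Lemma 5. For $p\in X'$, the left side of (3) is a polynomial in $b$ that vanishes on an interval, so it vanishes identically. □

We now replace arbitrary features by polynomials. For a finite-dimensional subspace $W\subset\mathbf R[x,y]$ and $f\in\mathbf R(x)$, put
$$r_W(f)=\dim\{w\in W\mid w(x,f(x))\equiv0\}.$$

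**Lemma 9** Let $2\le t\le n$, and let $\mathcal F$ be $\mathcal P_{t,n}$ or $\mathcal R_{t,n}$. There is a subspace $W\subset\mathbf R[x,y]$ with $\dim W\le\mathrm{dc}^*(\mathcal F)$ such that $r_W(f)\ge1$ for every $f\in\mathcal F$.

PROOF: Let $V$ attain $\mathrm{dc}^*(\mathcal F)$. Choose a non-meager $X\subseteq D$ that minimizes $d=\dim V|_X$. Let the components of $\phi:X\to\mathbf R^d$ be a basis of $V|_X$. They remain independent on every non-meager subset of $X$.

For non-meager $Y\subseteq X$, let $N(Y)$ consist of the vectors $\rho\in\mathbf R(x,y)^d$ such that $\rho\cdot\phi=0$ on $Y$ outside a meager set. This is a vector space over $\mathbf R(x,y)$, and it can only grow when $Y$ shrinks. Replace $X$ by a subset that maximizes its dimension. Then $N(Y)$ is the same space $N$ for all non-meager $Y\subseteq X$, and $N\cap\mathbf R^d=\{0\}$.

Let $P_1,\dots,P_m\in\mathbf R[x,y]^d$ be a basis of the annihilator of $N$. Put $P=\sum_jx^{Bj}P_j$, where the integer $B$ exceeds the degrees of all entries of the $P_j$. If $\eta\in\mathbf R^d$ and $\eta\cdot P=0$, then $\eta\cdot P_j=0$ for all $j$, so $\eta\in N$ and $\eta=0$. Hence
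$$W=\{\eta\cdot P\mid\eta\in\mathbf R^d\}$$
has dimension $d$.

Let $f=g/h\in\mathcal F$. Since $2\le t\le n$, there are exponents $i<j$ such that
$$f_{a,b}=\frac{g+ax^i+bx^j}{h}\in\mathcal F\qquad\text{for all }a,b\in\mathbf R.$$
The zeros of $xh(x)$ divide the plane into finitely many open vertical strips, and $X$ is non-meager in one of them. On that strip, the functions
$$\xi=x^{j-i},\qquad\zeta=\frac{yh-g}{x^i}$$
define a homeomorphism onto an open subset of the plane. Moreover,
$$y-f_{a,b}=\frac{x^i}{h}\,(\zeta-a-b\xi),$$
where the first factor has constant sign. Thus the restriction of $\phi$ to the strip separates lines in the coordinates $(\xi,\zeta)$.

Let $\psi$ be given by Lemma 8. The coefficients of the powers of $b$ in $\psi(\zeta-b\xi,b)$ are rational in $x$ and $y$, and they are orthogonal to $\phi$ on a non-meager set. They therefore belong to $N$ and are annihilated by $P$. Substituting $y=f_{a,b}(x)$ gives the identity
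$$\psi(a,b)\cdot P(x,f_{a,b}(x))=0.$$

Choose $(a_0,b_0)$ with $\psi(a_0,b_0)\ne0$, and write $\psi(sa_0,sb_0)=s^k(\eta+O(s))$ with $\eta\ne0$. Put $(a,b)=(sa_0,sb_0)$ in the identity, divide by $s^k$, and let $s\to0$. We obtain $\eta\cdot P(x,f(x))=0$, so $r_W(f)\ge1$. □

It remains to show that such a space $W$ is large. The next lemma says that adding one well-chosen term multiplies $r_W$ by at most $(\dim W)/n$.

**Lemma 10** Let $W\subset\mathbf R[x,y]$ have dimension $d$, and let $g,h\in\mathbf R[x]$ with $h\ne0$. There is an exponent $e\in\{0,\dots,n-1\}$ such that, for all sufficiently small $c\ne0$,
$$r_W\Big(\frac{g+cx^e}{h}\Big)\le\frac dn\;r_W\Big(\frac gh\Big).$$
If $g\ne0$, the same statement holds with $g/(h+cx^e)$ on the left.

PROOF: Put $r=r_W(g/h)$, and let $m$ bound the degrees in $y$ of the elements of $W$. In the two cases define, respectively,
$$\tilde w(x,z)=h^m\,w\Big(x,\frac{g+z}{h}\Big),\qquad\tilde w(x,z)=(h+z)^m\,w\Big(x,\frac{g}{h+z}\Big).$$
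In either case, $w\mapsto\tilde w$ is an injective linear map into $\mathbf R[x,z]$. On its image, the substitution $z=0$ has a kernel of dimension $r$. We must bound the kernel of the substitution $z=cx^e$.

Order monomials first by their exponent of $z$ and then by their exponent of $x$. Gaussian elimination gives a basis $\tilde w_1,\dots,\tilde w_d$ of the image whose least monomials $z^{k_i}x^{s_i}$ are distinct. A linear combination is divisible by $z$ exactly when all basis elements occurring in it have $k_i>0$. Thus exactly $r$ of the $k_i$ are positive.

Say that a pair $\{i,j\}$ *collides* at $e$ if $k_ie+s_i=k_je+s_j$. A pair collides for at most one $e$, and only if $k_i\ne k_j$. There are at most $rd$ pairs with $k_i\ne k_j$. Hence some $e\in\{0,\dots,n-1\}$ has at most $rd/n$ collisions. Fix this $e$, and delete one index from each colliding pair.

As $c\to0$, the polynomial $c^{-k_i}\tilde w_i(x,cx^e)$ tends to a nonzero polynomial with least exponent $k_ie+s_i$. For the remaining indices these exponents are distinct, so the limits are linearly independent. Independence persists for small $c\ne0$. The substitution $z=cx^e$ therefore has rank at least $d-rd/n$. □

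**Lemma 11** For $2\le t\le n$,
$$\mathrm{dc}^*(\mathcal P_{t,n})\ge n^{t/(t+1)},\qquad\mathrm{dc}^*(\mathcal R_{t,n})\ge n^{1-1/(2t)}.$$

PROOF: For the class in question, take $W$ from Lemma 9 and put $d=\dim W$. Start with $g=0$ and $h=1$, for which $r_W\le d$. Applying Lemma 10 to the numerator $t$ times gives a nonzero $g\in\mathcal P_{t,n}$ with
$$1\le r_W(g)\le d\,(d/n)^t.$$
Thus $d^{t+1}\ge n^t$.

For rational functions, continue with $t-1$ applications to the denominator. The result is an $f\in\mathcal R_{t,n}$ with $1\le r_W(f)\le d\,(d/n)^{2t-1}$. Thus $d^{2t}\ge n^{2t-1}$. □

#### 3.3.2 Upper Bounds

Both classes are invariant under $x\mapsto-x$, and the features $1$ and $y$ suffice on the axis $x=0$. Hence $d$ features for the half-plane $x>0$ give $2d+2$ features for the whole plane. We assume $x>0$ in the next two proofs. All implied constants are absolute.

**Lemma 12** $\mathrm{dc}(\mathcal P_{t,n})=O(n^{t/(t+1)})$.

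PROOF: Use the features $x^u$ and $x^uy$ for $u\in S(t+1,n)$. Given $f\in\mathcal P_{t,n}$, let $E$ consist of $0$ and the exponents of $f$. By Theorem 1, $\gamma+E\subseteq S(t+1,n)$ for some $\gamma$. Then $x^\gamma(y-f(x))$ lies in the span of the features and has the sign of $y-f(x)$. □

For rational functions we must also account for the sign of the denominator. Descartes' Rule allows this at the cost of a constant factor.

**Lemma 13** $\mathrm{dc}(\mathcal R_{t,n})=O(n^{1-1/(2t)})$.

PROOF: Let $S=S(2t,\lceil n/t\rceil)$ and $S'=\{tu+j\mid u\in S,\ 0\le j\le2t-2\}$. Use the features $x^u$ and $x^uy$ for $u\in S'$. Since $t\le n$,
$$|S'|\le2tC_0(2n/t)^{1-1/(2t)}\le8C_0\,n^{1-1/(2t)}.$$

Let $g/h\in\mathcal R_{t,n}$. By Descartes' Rule, $h$ has at most $t-1$ positive roots, counted with multiplicity. Multiplying the corresponding linear factors and adjusting the sign gives a polynomial $q$ of degree at most $t-1$ with $\operatorname{sgn}q(x)=\operatorname{sgn}h(x)$ for all $x>0$.

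Let $E$ consist of the numbers $\lfloor e/t\rfloor$, where $e$ is an exponent of $g$ or $h$. Choose $\gamma$ with $\gamma+E\subseteq S$. Then
$$x^{t\gamma}\,q(x)\,\big(yh(x)-g(x)\big)$$
lies in the span of the features. It is positive exactly when $h(x)\ne0$ and $y>g(x)/h(x)$. □

Together, these lemmas give our main theorem.

**Theorem 14** There is an absolute constant $C$ such that, for every non-empty open instance space $D\subseteq\mathbf R^2$ and all $2\le t\le n$,
$$n^{t/(t+1)}\le\mathrm{dc}^*(\mathcal P_{t,n})\le\mathrm{dc}(\mathcal P_{t,n})\le C\,n^{t/(t+1)},$$
$$n^{1-1/(2t)}\le\mathrm{dc}^*(\mathcal R_{t,n})\le\mathrm{dc}(\mathcal R_{t,n})\le C\,n^{1-1/(2t)}.$$

PROOF: The lower bounds are Lemma 11. The upper bounds are Lemmas 12 and 13. □

### 3.4 Related Results

#### 3.4.1 Unbounded Degree and Large Sparsity

**Corollary 15**

1. The concepts of $\mathcal P_t$ are all of the form $\mathrm{pos}(v)$ for $v$ in one finite-dimensional vector space if and only if $t=1$.
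2. If $\max\{2,\log_2n\}\le t\le n$, then $n/2\le\mathrm{dc}(\mathcal P_{t,n})\le n+1$.

PROOF: For the first statement, use Lemma 3 and let $n\to\infty$ in Theorem 14. For the second, note that $n^{1/(t+1)}\le2$, and that the features $1,x,\dots,x^{n-1},y$ always suffice. □

Thus polynomials with logarithmically many terms already need about half as many features as dense polynomials, although their VC dimension is only $O(\log n)$.

#### 3.4.2 Non-linear Classifiers

**Corollary 16** Let $2\le t\le n$, and let $\phi:D\to\mathbf R^d$ be arbitrary. Suppose that membership in each concept of $\mathcal P_{t,n}$ is determined by the signs of finitely many polynomials of degree at most $k$ in $\phi$. Then
$$\binom{d+k}{k}\ge n^{t/(t+1)}.$$

PROOF: Apply the bound on $\mathrm{dc}^*$ to the span of the monomials of degree at most $k$ in the components of $\phi$. □

The case $k=1$ covers linear decision trees, Euclidean nearest neighbour rules with finitely many prototypes, and thresholded ReLU networks. Whatever their size, such classifiers need at least $n^{t/(t+1)}-1$ shared features to represent the class exactly.

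#### 3.4.3 Several Variables

**Corollary 17** Let $2\le t\le n^m$. On $\mathbf R^{m+1}$, the class of $t$-sparse polynomials in $m$ variables, of degree less than $n$ in each variable, satisfies $\mathrm{dc}^*\ge n^{mt/(t+1)}$.

PROOF: Substitute $x_i=x^{n^{i-1}}$ for $i=1,\dots,m$ in the polynomials and in the features. The class becomes $\mathcal P_{t,n^m}$, and Theorem 14 applies. □

## 4 Open Problems and Further Research

Theorem 14 concerns one feature space that represents the whole class exactly. Three related questions remain.

**Finite Samples**

The category argument uses uncountably many points and concepts, and it does not produce a finite matrix of large sign-rank. Does some finite restriction of $\mathcal P_{t,n}$ have dimension complexity $\Omega(n^{t/(t+1)})$? If so, how large must it be?

**Approximate Representation**

Suppose that each concept may be misclassified on a set of probability $\epsilon$ under the uniform distribution on a square. How does the least number of features depend on $t$, $n$ and $\epsilon$ together?

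**Multivariate Polynomials**

We do not know the right order of magnitude in Corollary 17 when the number of variables grows. For sums of two multilinear monomials in $m$ real variables, the number of features lies between $2^{2m/3}$ and $2^m+1$.
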